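# All or Nothing: The Leading Variance of Stable Velocity Matching at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Velocity Matching (StableVM) replaces the flow matching target by a weighted average over $n$ reference samples. Yang et al. (2026) proved that its variance is asymptotic to a constant over $n$, for fixed data and under a uniform integrability hypothesis. We describe the target at every $n$, with no assumption on the data. Up to a mean squared error $O(\sqrt d)$ in dimension $d$, it equals the single-sample target when the information density exceeds $\log n$, and the true velocity otherwise. Integrated over the log signal-to-noise ratio, this error is at most an absolute constant. We obtain a variance formula with leading constant one and additive error $O(\sqrt d)$, and we prove that this order is optimal. For smooth log-concave data, the same formula has relative error $O(d^{-1/2})$ uniformly in $n$. For independent coordinates, it gives a Gaussian cutoff profile, exact asymptotics beyond the cutoff, and the batch size at which the $1/n$ law begins.

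## 1 Introduction

Conditional Flow Matching (CFM) regresses a network on the velocity associated with one data point. Averaging over a batch of references makes this target less noisy. The idea underlies Stable Target Fields (Xu et al., 2023), Empirical Flow Matching (Bertrand et al., 2025) and StableVM (Yang et al., 2026).

The main variance theorem of Yang et al. states that the variance of StableVM decays like $1/n$. It holds the data distribution fixed while $n\to\infty$, and its remainder is not quantified. Its leading coefficient can be exponential in the dimension, although the variance itself is at most linear in the dimension. It therefore leaves an exponentially long range of batch sizes undescribed.

In this work, we show that an *all-or-nothing law* governs that range. For every data distribution, the StableVM target is close in mean square to a target that either keeps all of the CFM noise or removes all of it (Theorem 3.1). The resulting variance formula involves only one data point and its noisy version. We then bound its relative error, and recover the $1/n$ expansion without uniform integrability (Theorem 3.2).

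Finally, we evaluate the formula for independent coordinates and show that the additive error has the best possible order (Sec. 4). For standard Gaussian data at signal-to-noise ratio $\gamma$, the variance drops at $\log n\approx\frac d2\log(1+\gamma)$. The $1/n$ law begins only at $\log n\approx\frac d2\log(1+\gamma)+d\gamma$.

## 2 Variance Analysis of StableVM

**The target.** Let $x_0^1,\dots,x_0^n$ be i.i.d. from a distribution $q$ on $\mathbb R^d$. StableVM noises a uniformly chosen reference. By symmetry we take it to be $x_0=x_0^1$, so that $x_t=\alpha_tx_0+\sigma_tZ$ with an independent $Z\sim\mathcal N(0,I)$. The CFM and StableVM targets are

$$
v_t(x_t\mid x_0)=\frac{\sigma_t'}{\sigma_t}(x_t-\alpha_tx_0)+\alpha_t'x_0,
\qquad
\widehat v=\frac{\sum_i p_t(x_t\mid x_0^i)\,v_t(x_t\mid x_0^i)}{\sum_i p_t(x_t\mid x_0^i)}.
$$

Given $x_t$, both have mean equal to the true velocity $v_t(x_t)$.

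**Normalization.** Suppose $\alpha_t,\sigma_t>0$, and put $\gamma=\alpha_t^2/\sigma_t^2$ and $c_t=\sigma_t\alpha_t'/\alpha_t-\sigma_t'$. Define

$$
X_i=\sqrt\gamma\,x_0^i,\qquad X=X_1,\qquad Y=x_t/\sigma_t=X+Z.
$$

Let $\mu$ be the law of $X$ and $p$ the density of $Y$. Let $m(y)$ and $\Sigma(y)$ be the mean and covariance of $X$ given $Y=y$. Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and set

$$
r_i=\frac{\varphi(Y-X_i)}{p(Y)},\qquad S=\sum_i r_i,\qquad a_i=X_i-m(Y),\qquad b=\frac1S\sum_i r_ia_i .
$$

We abbreviate $r=r_1$, $a=a_1$ and $\Delta=|a|^2$. The variable $\log r$ is the *information density*. The errors of the two targets are $c_ta$ and $c_tb$. Thus, with $V_n=V_n(\gamma)=\mathbb E|b|^2$,

$$
\mathcal V_{\rm CFM}(t)=c_t^2V_1=c_t^2\,\mathbb E\Delta,\qquad \mathcal V_{\rm StableVM}(t)=c_t^2V_n .
$$

**The known expansion.** Theorem 3.3 of Yang et al. (2026) states that, if $((n-1)|b|^2)_n$ is uniformly integrable, then

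$$
V_n=\frac{\mathbb E[r\Delta]}{n-1}+o(1/n). \tag{1}
$$

For standard Gaussian data $\mathbb Er=(1+\gamma)^d$, whereas $V_n\le V_1\le d$ always. This raises two questions. What does the target do before (1) applies? Is there one formula that has the correct leading constant both in that range and in the limit?

## 3 The Variance at Every Batch Size

For $n\ge2$, define

$$
h=\frac r{r+n-1},\qquad U_n=\mathbb E[h\Delta],\qquad d_\gamma=V_1(\gamma/2).
$$

The *effective dimension* $d_\gamma$ is the normalized CFM variance at half the signal-to-noise ratio. It is at most $d$, and at most $k$ for data in a $k$-dimensional affine subspace.

### 3.1 The All-or-Nothing Law

Consider the idealized target

$$
v^\circ=\begin{cases}v_t(x_t\mid x_0)&\text{if } r>n,\\ v_t(x_t)&\text{if } r\le n.\end{cases}
$$

Then $\mathbb E|\widehat v-v^\circ|^2=c_t^2R_n$, where $R_n=\mathbb E\big|b-\mathbf 1_{\{r>n\}}a\big|^2$.

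**Theorem 3.1.** *Let $q$ be any probability distribution on $\mathbb R^d$ and let $n\ge2$.*

*(a) For every $\gamma>0$,*

$$
R_n\le19\sqrt{d_\gamma},\qquad 0\le V_n-U_n\le5\sqrt{d_\gamma},\qquad \big|V_n-\mathbb E[\Delta;\,r>n]\big|\le8\sqrt{d_\gamma}.
$$

*(b) Along the whole path,*

$$
\int_0^\infty R_n\,\frac{d\gamma}\gamma\le14,\qquad \int_0^\infty(V_n-U_n)\,\frac{d\gamma}\gamma\le4 .
$$

The theorem needs no moments, no independence of coordinates and no concentration of the information density. When $V_1$ has order $d$, part (a) determines the fraction of variance that StableVM removes to within $O(d^{-1/2})$. For the linear interpolant $\alpha_t=1-t$, $\sigma_t=t$, part (b) gives

$$
\int_0^1\frac{1-t}{t}\,\mathbb E|\widehat v-v^\circ|^2\,dt\le7
$$

for all $q$, $d$ and $n$.

The main step is an anti-concentration bound (Lemma B.1). When weighted by the squared estimation error, the law of an information density has Lebesgue density at most $2\sqrt{d_\gamma}$. Proofs are in Appendices B.1 and B.2.

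### 3.2 Relative Accuracy

An additive bound is uninformative once $V_n$ is small. The next bound is of second order in $h$, while $U_n$ is of first order. Below, $\|\Sigma\|$ is the operator norm and $C$ denotes an absolute constant.

**Theorem 3.2.** *Let $q$ be any probability distribution on $\mathbb R^d$ and fix $\gamma>0$.*

*(a) For every $n\ge2$,*

$$
0\le V_n-U_n\le C\Big(\mathbb E[h^2]\;\mathbb E\big[h^2(1+\|\Sigma(Y)\|)\operatorname{Tr}\Sigma(Y)\big]\Big)^{1/2}.
$$

*(b) If $\|\Sigma(y)\|\le K$ and $\operatorname{Tr}\Sigma(y)\ge D>0$ for all $y$, then for every $n\ge2$,*

$$
1\le \frac{V_n}{U_n}\le1+C\sqrt{\frac{1+K}D}.
$$

*(c) As $n\to\infty$, $(n-1)V_n\to\mathbb E[r\Delta]\in[0,\infty]$. If $q$ has compact support, the remainder in (1) is $O(n^{-2})$.*

For example, let $q\propto e^{-\Psi}$ with $0\preceq\nabla^2\Psi\preceq\lambda I$. The Brascamp–Lieb and Cramér–Rao inequalities give $\frac\gamma{\gamma+\lambda}I\preceq\Sigma\preceq I$. Hence

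$$
\sup_{n\ge2}\Big|\frac{V_n}{U_n}-1\Big|\le C\sqrt{\frac{1+\lambda/\gamma}{d}} .
$$

The proof of Theorem 3.2 is in Appendix B.3.

## 4 Examples and Sharpness

**Setup.** Fix $\gamma$ and let $q=q_1^{\otimes d}$, where $q_1$ has finite, nonzero variance. Let $\iota$ and $\Delta^{(1)}$ be the information density and squared error of the first coordinate. Put

$$
I_1=\mathbb E\iota,\qquad \tau^2=\operatorname{Var}\iota,\qquad \tau_1^2=\mathbb E\operatorname{Var}(\iota\mid Y),\qquad \kappa=\mathbb E\Delta^{(1)} .
$$

Limits in this section are taken as $d\to\infty$, and implied constants depend on $q_1$ and $\gamma$.

**Theorem 4.1.** *(a) Uniformly in $n\ge2$,*

$$
\frac{V_n}{V_1}=\Phi\Big(\frac{dI_1-\log n}{\tau\sqrt d}\Big)+O(d^{-1/2}).
$$

*(b) If $(\log n-dI_1)/(\tau\sqrt d)\to z\in\mathbb R$, then $\liminf R_n/\sqrt d>0$ and*

$$
\frac{V_n-U_n}{\sqrt d}\to\frac\kappa{\tau_1}\,\mathbb E\Big[\varphi(\zeta)\log\frac1{\Phi(\zeta)}\Big]>0,
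\qquad \zeta\sim\mathcal N\Big(\frac{z\tau}{\tau_1},\ \frac{\tau^2}{\tau_1^2}-1\Big).
$$

So the bounds on $R_n$ and $V_n-U_n$ in Theorem 3.1(a) have the optimal order for every such $q_1$. Taking $q_1$ Gaussian shows that the rate $D^{-1/2}$ in Theorem 3.2(b) is also optimal.

**Beyond the cutoff.** Let $\Lambda(\beta)=\log\mathbb Ee^{\beta\iota}$ and $\kappa_\beta=e^{-\Lambda(\beta)}\mathbb E[\Delta^{(1)}e^{\beta\iota}]$.

**Corollary 4.2.** *Suppose also that the posterior variance of one coordinate lies between two positive constants, and that $\Lambda(\beta)<\infty$ for some $\beta>1$.*

*(a) If $\log n=d\Lambda'(\beta)+o(\sqrt d)$ for a fixed $\beta\in(0,1)$, then*

$$
V_n\sim\frac{\pi\kappa_\beta}{\sin\pi\beta}\sqrt{\frac d{2\pi\Lambda''(\beta)}}\;e^{d\Lambda(\beta)}\,n^{-\beta}.
$$

*(b) If $(\log n-d\Lambda'(1))/\sqrt{d\Lambda''(1)}\to z\in[-\infty,\infty]$, then $(n-1)V_n/\mathbb E[r\Delta]\to\Phi(z)$.*

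Thus the leading term of (1) is asymptotically correct exactly when $z=+\infty$. Standard Gaussian data satisfy the hypotheses, with

$$
\Lambda(\beta)=\frac\beta2\log(1+\gamma)-\frac12\log\Big(1-\frac{\beta^2\gamma}{1+\gamma}\Big).
$$

Here $I_1=\frac12\log(1+\gamma)$ and $\Lambda'(1)=I_1+\gamma$, which gives the two thresholds quoted in Sec. 1. Proofs are in Appendix B.4.

## 5 Related Works

**Multi-Sample Targets.** Xu et al. (2023) introduced reference batches for score matching and analyzed their variance for large $n$. Bertrand et al. (2025) proved unbiasedness and a comparison with the CFM variance. They also observed that averaged and single-sample targets nearly agree on high-dimensional data. The expansion (1) of Yang et al. (2026) is the closest earlier result.

**Importance Sampling.** StableVM is the Rao–Blackwellized estimator associated with iterated sampling importance resampling (Cardoso et al., 2022). Standard error bounds for self-normalized estimators use suprema or moments of the weights (Agapiou et al., 2017; Deligiannidis et al., 2024), which grow exponentially with $d$ for product data. Chatterjee and Diaconis (2018) showed that the tail of the log-weight determines the required sample size. The Jensen step that produces $h$ is familiar from one-shot coding (Yassaee et al., 2013).

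**Phase Transitions.** The location of the cutoff is not new. Estimation of a random codeword has a transition where the rate meets the mutual information (Merhav et al., 2010), and Niles-Weed and Zadik (2020) proved an all-or-nothing limit for nearly orthogonal signals. For empirical scores, Biroli et al. (2024) identified the collapse transition. Hunt et al. (2026) placed it at $\log n=I(x_0;x_t)$ for general data under tail and concentration hypotheses, and bounded the empirical denoiser in probability. Biroli and Mézard (2024) found regimes analogous to those of Sec. 4 for kernel density estimates. Our contribution is a finite-sample mean square law for arbitrary data, with errors of optimal order.

**Gaussian Identities.** We use the integration by parts of Stein (1981) and the gradient formula for the information density (see Dytso et al., 2021). The path-integrated bounds use a variant of the I-MMSE relation (Guo et al., 2005).

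## 6 Conclusion

Up to an error of order $\sqrt{d_\gamma}$, a reference batch removes the CFM noise on the event $r\le n$ and leaves it unchanged elsewhere. The formula $U_n$ describes the variance from this regime through to the $1/n$ limit. We have not optimized the numerical constants, and the uniform relative bound is proved only under conditions on the posterior covariance.

## A Preliminaries

Write $N=n-1$ and $S'=S-r$. Gradients are taken in $y$, with the references fixed. Direct differentiation gives

$$
\nabla\log r=a,\qquad\nabla\log S=b,\qquad\nabla m=\Sigma .
$$

Since $a=\mathbb E[Z\mid Y]-Z$, it has moments of all orders, and $V_1\le d$.

Given $Y$, the references are independent, $X$ has law $r\,d\mu$, and the others have law $\mu$. In particular $\mathbb E[S'\mid X,Y]=N$.

Let $B$ be the empirical measure of the references. Given $B$, the point $X$ is drawn from $B$. Hence $b=\mathbb E[a\mid Y,B]$ and $V_n=\mathbb E[a\cdot b]$. Also, $(Y,B)$ has density $S/n$ with respect to the product of its marginals.

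**Integration by parts.** For a vector field $u$, put $\nabla^*u=Z\cdot u-\operatorname{div}u$. We use the standard Gaussian facts (Nualart, 2006, Sec. 1.3)

$$
\mathbb E[F\,\nabla^*u]=\mathbb E[u\cdot\nabla F],\qquad
\mathbb E(\nabla^*u)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_{\rm HS}^2 . \tag{2}
$$

We apply them conditionally on the references, to $C^1$ functions that grow polynomially together with their derivatives.

This growth condition is automatic for the logarithm of a Gaussian mixture and its first two derivatives. Indeed, $\mathbb E[e^{|y-X|^2/2}\mid Y=y]=\varphi(0)/p(y)\le C_\mu e^{|y|^2}$, so $\log p$ and all posterior moments grow polynomially.

Call a $C^1$ map $T:\mathbb R^d\to\mathbb R^d$ *admissible* if $T$ and $\nabla T$ grow polynomially, and both $X-T(Y)$ and $\xi=\nabla^*(X-T)$ are square integrable. The identity map is admissible, with $\xi=d-|Z|^2$. Set

$$
f=m-T,\qquad \delta=\nabla^*a=Z\cdot a+\operatorname{Tr}\Sigma,\qquad \eta=\xi-\mathbb E[\xi\mid Y].
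$$

Substituting $Z=(Y-m)-a$ shows that $\mathbb E[\delta\mid Y]=0$, and that $\xi-\delta+a\cdot f$ is a function of $Y$. Therefore

$$
\eta=\delta-a\cdot f,\qquad \mathbb E\xi=\mathbb E\eta=0,\qquad\|\eta\|_2\le\|\xi\|_2 . \tag{3}
$$

**Lemma A.1.** *There is an admissible $T$ with $\|\xi\|_2\le2\sqrt{d_\gamma}$.*

*Proof.* Let $Z'$ be an independent copy of $Z$, let $\widetilde m(y)=\mathbb E[X\mid Y+Z'=y]$, and put $c=X-\widetilde m(Y+Z')$. Rescaling by $\sqrt2$ gives $\mathbb E|c|^2=2d_\gamma$.

Take $T(y)=\mathbb E\,\widetilde m(y+Z')$, which has the required growth. Then $X-T(Y)=\mathbb E[c\mid X,Z]$, and integration by parts in $Z'$ gives

$$
\xi=\mathbb E[\,c\cdot(Z-Z')\mid X,Z\,].
$$

The vector $Z-Z'\sim\mathcal N(0,2I)$ is independent of $(X,Z+Z')$, and hence of $c$. So $\mathbb E\xi^2\le2\,\mathbb E|c|^2=4d_\gamma$. ∎

## B Proofs

### B.1 Anti-Concentration of Information Densities

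**Lemma B.1.** *Let $J$ be a random element such that $(x_0,J)$ is independent of $Z$, and let $\ell=\log\big(p(Y\mid J)/p(Y)\big)$. For every admissible $T$ and every Borel function $g\ge0$,*

$$
\mathbb E\big[|\nabla\ell|^2g(\ell)\big]\le\|\xi\|_2\int g(s)\min\{1,2e^{s/2}\}\,ds, \tag{4}
$$

$$
\int_0^\infty\mathbb E\big[|\nabla\ell|^2g(\ell)\big]\frac{d\gamma}\gamma\le2\int g(s)\min\{1,e^s\}\,ds. \tag{5}
$$

*Proof.* Both statements compare Borel measures on $\mathbb R$, so we may take $g$ continuous with compact support. Define

$$
\psi(u)=\int g(s)(1-e^{s-u})_+\,ds,\qquad\text{so that}\qquad \psi'(u)=\int g(s)e^{s-u}\mathbf 1_{\{u>s\}}\,ds .
$$

The functions $\psi,\psi',\psi''$ are bounded and continuous, and $\psi'+\psi''=g$. By (2) and (3),

$$
\begin{aligned}
\mathbb E[\xi\psi(\ell)]&=\mathbb E[\psi'(\ell)\,(a+f)\cdot\nabla\ell],\\
\mathbb E[\eta\psi'(\ell)]&=\mathbb E[\psi''(\ell)\,a\cdot\nabla\ell]-\mathbb E[\psi'(\ell)\,a\cdot f].
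\end{aligned}
$$

Since $\nabla\ell=\mathbb E[a\mid Y,J]$, we may replace $a$ by $\nabla\ell$ on the right. On adding, the terms containing $f$ cancel:

$$
\mathbb E\big[|\nabla\ell|^2g(\ell)\big]=\mathbb E[\xi\psi(\ell)]+\mathbb E[\eta\psi'(\ell)]. \tag{6}
$$

The variables $1-(1-e^{s-\ell})_+$ and $e^{s-\ell}\mathbf 1_{\{\ell>s\}}$ lie in $[0,1]$, and their squares are at most $e^{s-\ell}$. Since $\mathbb Ee^{-\ell}=1$, each has standard deviation at most $\min\{\frac12,e^{s/2}\}$. As $\xi$ and $\eta$ are centered, Cauchy–Schwarz in (6) proves (4).

For (5), take $T$ to be the identity and use the observation $\tilde y=x_0+\gamma^{-1/2}Z$. This rescaling leaves likelihood ratios unchanged. The Gaussian density of $\tilde y$ given $x_0$ satisfies

$$
2\gamma\,\partial_\gamma\log p_\gamma(\tilde y\mid x_0)=d-|Z|^2=\xi .
$$

Consequently $2\gamma\,\partial_\gamma\ell=\mathbb E[\eta\mid Y,J]$ at fixed $\tilde y$, and the right side of (6) equals $2\gamma\frac d{d\gamma}\mathbb E\psi(\ell)$. Fubini's theorem justifies the integrated form of this identity on compact intervals of $(0,\infty)$, because $\psi,\psi'$ are bounded and $\|\xi\|_2=\sqrt{2d}$.

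At every $\gamma$,

$$
0\le\int g-\mathbb E\psi(\ell)=\int g(s)\,\mathbb E\min\{1,e^{s-\ell}\}\,ds\le\int g(s)\min\{1,e^s\}\,ds .
$$

This bounds the total increase of $\mathbb E\psi(\ell)$ and proves (5). ∎

### B.2 Proof of the All-or-Nothing Law (Theorem 3.1)

**The bounds on $R_n$.** Let $w=r/S$ and $b'=\nabla\log S'$, so that $b=wa+(1-w)b'$. On the event $S>2\max\{r,n\}$ we have $S'>\max\{r,n\}$, and

$$
|b|^2\le\frac r{2n}\Delta+|b'|^2,\qquad |b-a|^2\le2\Delta+2|b'|^2 .
$$

Use the first inequality when $r\le n$ and the second when $r>n$. Markov's inequality gives $\mathbb P(S'>r\mid X,Y)\le n/r$. Adding the contribution of the event $S\le2\max\{r,n\}$, we obtain

$$
R_n\le\mathbb E[|b|^2;S\le2n]+\mathbb E[|a-b|^2;w\ge\tfrac12]+\mathbb E\big[\Delta\,g_0(\log\tfrac rn)\big]+2\,\mathbb E[|b'|^2;S'>N],
$$

where $g_0(s)=\frac12e^s\mathbf 1_{\{s\le0\}}+2e^{-s}\mathbf 1_{\{s>0\}}$. Lemma B.1 applies to each of the four terms.

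1. Take $J=B$. Then $\ell=\log(S/n)$ and $\nabla\ell=b$, and we use $g=\mathbf 1_{(-\infty,\log2]}$.
2. Condition on $B$, use it as the data distribution, and take $J=x_0$. Then $\ell=\log(nw)$ and $\nabla\ell=a-b$, and we use $g=\mathbf 1_{[\log(n/2),\log n]}$. We keep the same $T$ and average over $B$, using $\mathbb E\sqrt{\mathbb E[\xi^2\mid B]}\le\|\xi\|_2$.
3. Take $J=x_0$. Then $\ell=\log r$ and $\nabla\ell=a$, and $\int g_0=5/2$.
4. The references in $S'$ are independent of $Y$. Changing measure by $S'/N$ gives the StableVM model with $N$ references. In that model, with $J$ its empirical measure, the term equals $2\,\mathbb E[|\nabla\ell|^2e^{-\ell};\ell>0]$.

By (4) and Lemma A.1,

$$
R_n\le\big[(2+3\log2)+\log2+\tfrac52+2\big]\|\xi\|_2\le19\sqrt{d_\gamma}.
$$

By (5),

$$
\int_0^\infty R_n\frac{d\gamma}\gamma\le2\big[(1+\log2)+\log2+\tfrac52+2\big]\le14 .
$$

**The lower bound on $V_n$.** We have

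$$
V_n=\mathbb E[a\cdot b]=\mathbb E[w\Delta]+N\,\mathbb E[a\cdot a_2\,r_2/S].
$$

Jensen's inequality gives $\mathbb E[w\mid X,Y]\ge h$, so the first term is at least $U_n$.

The second term is absolutely integrable by Cauchy–Schwarz, since $\mathbb E\sum_i r_i|a_i|^2/S=V_1$. Condition on $Y$ and $S''=\sum_{i\ge3}r_i$, and write $1/S=\int_0^\infty e^{-sS}ds$. Since $r_2\,d\mu$ is the posterior, the conditional expectation of $a\cdot a_2\,r_2/S$ is

$$
\int_0^\infty e^{-sS''}\,\big|\mathbb E[ae^{-sr}\mid Y]\big|^2ds\ge0 .
$$

Thus $V_n\ge U_n$.

**The upper bounds on $V_n$.** Define

$$
G=\log\frac S{r+N},\qquad\text{so that}\qquad\nabla G=b-ha .
$$

We have $\mathbb E[e^G\mid Y]=1$. Since $\mathbb E[n/S\mid Y]=1$, also $\mathbb E[e^{-G}\mid Y]=\mathbb E[w\mid Y]+N/n\le2$. The inequality $u^2\le e^u+e^{-u}-2$ and Jensen's inequality now give

$$
\mathbb E[G^2\mid Y]\le1,\qquad\mathbb Ee^{|G|}\le3,\qquad-\log2\le\mathbb EG\le0 . \tag{7}
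$$

By (2),

$$
V_n-U_n=\mathbb E[a\cdot\nabla G]=\mathbb E[G\delta]. \tag{8}
$$

Since $\mathbb E[f\cdot b]=0$, equations (2) and (3) also give

$$
\mathbb E[\xi G]=V_n-U_n-\mathbb E[h\,a\cdot f],\qquad
\mathbb E[\eta h]=\mathbb E[h(1-h)\Delta]-\mathbb E[h\,a\cdot f].
$$

Subtracting,

$$
V_n-U_n=\mathbb E[\xi G]-\mathbb E[\eta h]+\mathbb E[h(1-h)\Delta]. \tag{9}
$$

As a function of $\log r$, the factor $h(1-h)$ has integral one. By (7), $0\le h\le1$ and (4), the three terms are at most $\|\xi\|_2$, $\frac12\|\xi\|_2$ and $\|\xi\|_2$. Lemma A.1 gives $V_n-U_n\le5\sqrt{d_\gamma}$.

Next,

$$
U_n-\mathbb E[\Delta;r>n]=\mathbb E[h\Delta;r\le n]-\mathbb E[(1-h)\Delta;r>n].
$$

By (4), these two nonnegative terms are at most $\|\xi\|_2\log(1+n/N)$ and $\|\xi\|_2\log(1+N/n)$. Both logarithms are at most $\log3$, and $5+2\log3<8$. This completes (a).

Finally, take $T$ to be the identity and differentiate as in Lemma B.1. At fixed $\tilde y$, we have $2\gamma\,\partial_\gamma G=\mathbb E[\eta\mid Y,B]-h\eta$. Hence

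$$
2\gamma\frac d{d\gamma}\mathbb EG=\mathbb E[\xi G]-\mathbb E[\eta h],
$$

where (7) justifies Fubini's theorem. Integrating (9), and using (7) and (5), gives

$$
\int_0^\infty(V_n-U_n)\frac{d\gamma}\gamma\le2\log2+2<4. \qquad\blacksquare
$$

### B.3 Proof of the Relative Bounds (Theorem 3.2)

Put $\bar h=\mathbb E[h\mid Y]$, $H=\mathbb E[h^2\mid Y]$ and $\bar G=\mathbb E[G\mid X,Y]$. Note that $\bar h^2\le H$.

**Lemma B.2.** $\operatorname{Var}(\bar G\mid Y)\le C\,\bar h^2H$.

*Proof.* All expectations are conditional on $Y$. If $\bar h>1/4$, the claim follows from (7). Assume $\bar h\le1/4$.

Let $W=S'/N-1$. It is centered and independent of $X$, and $G=\log(1+(1-h)W)$. Write $W=W_1+W_2$, where $W_1$ and $W_2$ are the centered contributions of the weights $r_i\le N$ and $r_i>N$. Then

$$
\mathbb EW_1^2\le\mathbb E[r/N;r\le N]\le2\,\mathbb E[h;r\le N],\qquad
\mathbb E|W_2|\le2\,\mathbb P(r>N)\le4\,\mathbb E[h;r>N].
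$$

Since $\min\{W^2,|W|\}\le4W_1^2+2|W_2|$, we get $\mathbb E\min\{W^2,|W|\}\le8\bar h$.

Let $A=\{W\ge-1/2\}$. For $s\ge1$, the inequality $1-e^{-x}\ge x/(1+x)$ gives

$$
\mathbb Ee^{-sS'/N}\le\exp\Big(-s\,\mathbb E\frac N{N+sr}\Big)\le\exp(-s+s^2\bar h).
$$

Markov's inequality with $s=1/(4\bar h)$ yields $\mathbb P(A^c)\le e^{-1/(16\bar h)}$.

For $\theta\in[0,1]$, set $F(\theta)=\mathbb E[\log(1+\theta W)-\theta W;A]$. Then

$$
|F'(\theta)|\le\mathbb E\Big[\frac{W^2}{1+W};A\Big]\le2\,\mathbb E\min\{W^2,|W|\}\le16\bar h .
$$

As $W$ is centered,

$$
\bar G=F(1-h)+\mathbb E\big[(G-(1-h)W)\mathbf 1_{A^c}\mid X\big].
$$

On $A^c$ we have $G\le(1-h)W\le0$. By Cauchy–Schwarz and (7), the last term therefore has $L^2$ norm at most $\mathbb P(A^c)^{1/2}$. Hence

$$
\|\bar G-F(1)\|_2\le16\bar h\sqrt H+e^{-1/(32\bar h)}\le C\bar h\sqrt H,
$$

because $e^{-1/(32\bar h)}\le C\bar h^2$. ∎

**Proof of (a).** By (8), $V_n-U_n=\mathbb E[\bar G\delta]$. Since $\mathbb E[\delta\mid Y]=0$, Lemma B.2 and Cauchy–Schwarz give

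$$
V_n-U_n\le C\,(\mathbb Eh^2)^{1/2}\,\|\bar h\delta\|_2 .
$$

Differentiating $\bar h=\int rh\,d\mu$ gives $\nabla\bar h=\mathbb E[h(2-h)a\mid Y]$. Thus $|\nabla\bar h|^2\le4H\|\Sigma\|$.

We have $\bar h\delta=\nabla^*(\bar ha)+a\cdot\nabla\bar h$, and the Jacobian of $\bar ha$ is $a\otimes\nabla\bar h-\bar h\Sigma$. By (2) and $\|\Sigma\|_{\rm HS}^2\le\|\Sigma\|\operatorname{Tr}\Sigma$,

$$
\begin{aligned}
\|\bar h\delta\|_2&\le\big\|\bar h|a|\big\|_2+\big\|\bar h\|\Sigma\|_{\rm HS}\big\|_2+2\big\||a||\nabla\bar h|\big\|_2\\
&\le6\big(\mathbb E[H(1+\|\Sigma\|)\operatorname{Tr}\Sigma]\big)^{1/2}.
\end{aligned}
$$

This proves (a).

**Proof of (b).** Expanding $|Z+a|^2=|Y-m|^2$ gives

$$
2\delta=\big(\mathbb E[|Z|^2\mid Y]-|Z|^2\big)+\operatorname{Tr}\Sigma-\Delta .
$$

Given $Y$, the variable $h$ is a decreasing function of $|Z|^2$, so its covariance with the bracket is nonnegative. Also $\mathbb E[h\delta]=\mathbb E[h(1-h)\Delta]\le U_n$ by (2). Therefore

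$$
\mathbb E[h\operatorname{Tr}\Sigma]\le3U_n . \tag{10}
$$

Since $h^2\le h$, the two expectations in (a) are at most $3U_n/D$ and $3(1+K)U_n$. This proves (b).

**Proof of (c).** By monotone convergence, $NU_n\to\mathbb E[r\Delta]$. This settles the case $\mathbb E[r\Delta]=\infty$, so assume that it is finite. Multiplying (10) by $N$ and letting $N\to\infty$ gives $\mathbb E[r\operatorname{Tr}\Sigma]<\infty$.

Let $V_n(y)=\mathbb E[|b|^2\mid Y=y]$. Changing measure,

$$
nV_n(y)=\mathbb E_{\mu^{\otimes n}}\Big[\frac nS\,\Big|n^{-1/2}\sum_ir_ia_i\Big|^2\Big].
$$

For fixed $y$, the variables $r_i$, $r_ia_i$ and $r_i|a_i|^2$ are bounded, and the first two have means $1$ and $0$ under $\mu$. The event $S<n/2$ has exponentially small probability, and the integrand is at most $\sum_ir_i|a_i|^2=O(n)$, so this event is negligible. Moreover $(n/S)\mathbf 1_{\{S\ge n/2\}}\to1$ in $L^2$, and the squared norm is bounded in $L^2$. Hence $nV_n(y)\to\mathbb E[r\Delta\mid Y=y]$.

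For domination, fix $y$. Let $X,X'$ be independent posterior samples with weights $r,r'$, and let $S''$ be an independent sum of $n-2$ weights drawn under $\mu$. Write the variance of $X$ given $(Y,B)$ as a sum over pairs, and change measure as above. This gives

$$
\operatorname{Tr}\Sigma(y)-V_n(y)=\frac12\,\mathbb E\Big[|X-X'|^2\frac N{r+r'+S''}\Big].
$$

Using $N/x\ge2-x/N$ and $\mathbb ES''=N-1$, we obtain

$$
NV_n(y)\le\mathbb E[r|X-X'|^2]=\mathbb E[r(\Delta+\operatorname{Tr}\Sigma)\mid Y=y].
$$

Dominated convergence proves the limit.

If $q$ has compact support, then $\Delta$ and $\Sigma$ are bounded and $r\le e^{C_\mu(1+|Z|)}$. Since $h\le r/N$ and $0\le r/N-h\le r^2/N^2$, part (a) gives the remainder $O(n^{-2})$. ∎

### B.4 Proofs for Independent Coordinates (Theorem 4.1 and Corollary 4.2)

In one dimension, $\iota=-Z^2/2-\log(\sqrt{2\pi}\,p(Y))$. The density $p$ is bounded, and finite variance gives $\mathbb E\,p(Y)^{-1/2}=\int\sqrt p<\infty$. So $\iota$ has moments of all orders.

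Since $q_1$ is not a point mass, $|y-X|$ is nonconstant for all but at most one $y$. Hence $\tau_1>0$, and clearly $\kappa>0$. In dimension $d$, each of $L=\log r$, $\bar L=\mathbb E[L\mid Y]$, $\Delta$ and $\delta$ is a sum of $d$ i.i.d. terms.

**Proof of Theorem 4.1(a).** We have $V_1=\kappa d$ and

$$
\big|\mathbb E[\Delta;r>n]-V_1\mathbb P(r>n)\big|\le\sqrt{\operatorname{Var}\Delta}=O(\sqrt d).
$$

Apply Theorem 3.1(a) and the Berry–Esseen theorem for $L$.

**Proof of Theorem 4.1(b).** By the central limit theorem,

$$
d^{-1/2}(\bar L-dI_1,\ L-\bar L,\ \delta)\Rightarrow(A_0,A_1,A_2),
$$

a centered Gaussian vector with $\operatorname{Var}A_0=\tau^2-\tau_1^2$ and $\operatorname{Var}A_1=\tau_1^2$. The last two entries on the left are centered given $Y$, so $A_0$ is independent of $(A_1,A_2)$. By (2), $\mathbb E[L\delta]=\mathbb E\Delta$, so $\operatorname{Cov}(A_1,A_2)=\kappa$. In particular, $|L-\log N|\to\infty$ in probability.

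The probability that some weight in $S'$ exceeds $N$ is at most $\mathbb E[N/r;r>N]\to0$. With those weights deleted, $S'/N$ has conditional mean $\mathbb P(r\le N\mid Y)$. Its expected conditional variance is at most $\mathbb E[r/N;r\le N]\to0$.

Apply the Berry–Esseen theorem conditionally on $Y$, and the law of large numbers to the conditional second and third absolute moments. This gives

$$
S'/N-\Phi(\zeta_d)\to0\ \text{ in probability},\qquad \zeta_d=\frac{\log n-\bar L}{\tau_1\sqrt d}.
$$

Since $\zeta_d$ is tight, $G-\mathbf 1_{\{r\le n\}}\log\Phi(\zeta_d)\to0$ in probability. With $\zeta=(z\tau-A_0)/\tau_1$, it follows that

$$
G\delta/\sqrt d\Rightarrow A_2\mathbf 1_{\{A_1\le\tau_1\zeta\}}\log\Phi(\zeta).
$$

The left side is uniformly integrable, by (7) and $\mathbb E\delta^2=O(d)$. Also

$$
\mathbb E[A_2\mathbf 1_{\{A_1\le\tau_1\zeta\}}\mid\zeta]=-\kappa\varphi(\zeta)/\tau_1 .
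$$

The stated limit now follows from (8).

For $R_n$, choose a continuous $g:\mathbb R\to[0,1]$ supported in $[-1,0]$ with integral $1/2$. Let $\tilde g(u)=\int_{-\infty}^ug$. By (2) and the same central limit theorem,

$$
d^{-1/2}\,\mathbb E[\Delta\,g(L-\log n)]=d^{-1/2}\,\mathbb E[\delta\,\tilde g(L-\log n)]\to\frac{\kappa\varphi(z)}{2\tau}>0 .
$$

Let $\omega=\nabla S'/|\nabla S'|$, or a fixed unit vector if $\nabla S'=0$. On the event $\{n/e\le r\le n,\ S'\le2n\}$, projecting $b=(ra+\nabla S')/S$ onto $\omega^\perp$ gives

$$
|b|^2\ge(3e)^{-2}\big(\Delta-(a\cdot\omega)^2\big).
$$

Markov's inequality gives $\mathbb P(S'\le2n\mid X,Y)\ge1/2$. Given $Y$, the vectors $a$ and $\omega$ are independent, so $\mathbb E(a\cdot\omega)^2\le\mathbb E\|\Sigma\|$. This is $O(d^{1/4})$, because $\Sigma$ is diagonal and its entries have bounded fourth moments. Therefore

$$
R_n\ge(3e)^{-2}\Big(\tfrac12\,\mathbb E[\Delta\,g(L-\log n)]-O(d^{1/4})\Big),
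$$

which proves $\liminf R_n/\sqrt d>0$. ∎

**Proof of Corollary 4.2.** By Theorem 3.2(b), $V_n\sim U_n$ uniformly in $n$. For $0<\beta\le1$, symmetry of the coordinates gives

$$
U_n=d\,\kappa_\beta\,e^{d\Lambda(\beta)}N^{-\beta}\,\mathbb E_\beta\,k_\beta(L-\log N),\qquad k_\beta(u)=\frac{e^{(1-\beta)u}}{1+e^u}.
$$

Under $\mathbb E_\beta$ the coordinates remain independent. The first is tilted by $\Delta^{(1)}e^{\beta\iota}$ and has a law that does not depend on $d$. Each of the others is tilted by $e^{\beta\iota}$, and contributes to $L$ a term with mean $\Lambda'(\beta)$ and variance $\Lambda''(\beta)$.

For (b), take $\beta=1$. The prefactor is $\mathbb E[r\Delta]/N$, and the central limit theorem gives $\mathbb E_1k_1(L-\log N)\to\Phi(z)$.

For (a), we use the local limit theorem of Stone (1965). If $M_j$ is a sum of $j$ i.i.d. centered nonlattice variables with variance $v\in(0,\infty)$, then for every $\epsilon>0$,

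$$
\sup_x\Big|\sqrt{jv}\;\mathbb P\big(M_j\in[x,x+\epsilon)\big)-\epsilon\,\varphi\big(x/\sqrt{jv}\big)\Big|\to0 .
$$

The theorem applies because $\iota$ is strictly concave in $y$, so its law and its tilted laws have no atoms. The function $k_\beta$ is continuous and decays exponentially in both directions. Conditioning on the first coordinate and using upper and lower Riemann sums gives

$$
\sqrt{2\pi d\Lambda''(\beta)}\;\mathbb E_\beta\,k_\beta(L-\log N)\to\int k_\beta=\frac\pi{\sin\pi\beta}.
$$

The uniformity in $x$ supplies the domination needed to remove the conditioning. Since $N\sim n$, this proves (a). ∎
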